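# The Worst-Case Effect of the Phillips–Rosen Sufficient Conditions on Concave Minimization with a Dominant Linear Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phillips and Rosen gave a test for global optimality in linearly constrained separable concave minimization, and observed that it works best when the linear term dominates. This paper determines what the test can save in that regime. Let $n$ be the number of nonlinear variables. Let $\theta\le 1/16$ bound the variation of the concave term, in units of the gap between the two best vertices for the linear term. For strictly concave quadratics, the test is guaranteed to succeed on the initial rectangle exactly when $\theta\le\theta^*=1/(2\sqrt n-2)$. Beyond this point, at fixed tolerance and up to polynomial factors, the smallest rectangular branch-and-bound tree has worst-case size $(1/\theta)^{\Theta((\theta-\theta^*)n)}$ with the test and $(1/\theta)^{\Theta(\theta n)}$ without it. Applying the test at the optimal vertex, on rectangles enlarged to contain it, lowers the exponent to order $\theta^2n$. No two-piece interpolation gives a smaller order, and a fixed number $K$ of pieces gives $\theta^Kn$. For general concave terms the exponent has order $\theta n$ with or without the test. The matching examples have a degenerate optimal vertex, but the two uses of the test are separated superpolynomially even on a simplex.

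**Key words.** Global minimization, sufficient conditions, branch and bound, lower bounds.

## 1. Introduction

The subject of this paper is the work needed to recognize a solution of

$$\operatorname*{global\,min}_{(x,y)\in\Omega}\ \psi(x,y)=\varphi(x)+d^ty,\qquad \varphi(x)=\sum_{i=1}^n\varphi_i(x_i),\tag{GP}$$

where $\Omega$ is a polytope, each $\varphi_i:\mathbf R\to\mathbf R$ is concave, and $n\ge2$. The problem is called *quadratic* if each $\varphi_i$ is a strictly concave quadratic. The standard method subdivides a rectangle in $x$-space and bounds each $\varphi_i$ by its secant (Falk and Soland 1969).

Phillips and Rosen (1993) added a stopping test. Each $\varphi_i$ is interpolated at the ends of its interval and at a candidate point, and the candidate is accepted if it minimizes the interpolated problem. In their experiments the test was usually of no benefit until the concave term was multiplied by a small dampening factor. It then tended to succeed at once. This leaves three questions. How small must the factor be? What does the test save when the factor is larger? Could a test of the same kind save more?

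To fix the scale, suppose that $d^ty$ has a unique minimizer $(x^*,y^*)$ over $\Omega$, and that its value at every other vertex is larger by at least $\Delta>0$. Call (GP) *$\theta$-dampened* if

$$\max_\Omega\varphi-\min_\Omega\varphi\le\theta\Delta .$$

Throughout, $0<\theta\le1/16$. Then $(x^*,y^*)$ is the unique global minimizer and one linear program finds it, so all remaining work is verification. The stopping tolerance is $\varepsilon\Delta$, with $\varepsilon\in(0,1]$ fixed. The numbers of constraints and linear variables are unrestricted.

For a given rule of closing rectangles, let $N(n,\theta)$ be the number of leaves of the best tree on the worst $\theta$-dampened problem. The rule has *exponent* $G$ if

$$(1/\theta)^{\lfloor C_1G\rfloor}\le N(n,\theta)\le n^{C_2}(1/\theta)^{C_2G}.$$

The positive constants depend only on $\varepsilon$ and, where relevant, on the number $K$ of pieces. Table I lists the results, with

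$$\theta^*=\frac1{2(\sqrt n-1)} .$$

**Table I.** Exponents for $\theta$-dampened problems. The rules are defined in Section 2.

| Rule | Quadratic | General concave |
|---|---|---|
| Secant bound $(\mathrm B_1)$ | $\theta n$ | $\theta n$ |
| Phillips–Rosen test (PR) | $\max\{\theta-\theta^*,0\}\,n$ | $\theta n$ |
| Anchored test (A) | $\theta^2n$ | $\theta n$ |
| Any two-piece interpolant $(\mathrm B_2)$ | $\theta^2n$ | $\theta n$ |
| Any $K$-piece interpolant $(\mathrm B_K)$ | $\theta^Kn$ | not treated |

For example, consider quadratic problems with $\theta=C/\sqrt n$. Secant bounds need $n^{\Theta(\sqrt n)}$ rectangles for every fixed $C>0$. The Phillips–Rosen test needs one rectangle if $C\le1/2$, and $n^{\Theta(\sqrt n)}$ if $C>1/2$. The anchored test needs polynomially many for every fixed $C$.

These results count rectangles. At a nondegenerate vertex, either test is a check of reduced costs at one basis. At a degenerate vertex, the upper bounds assume that the full condition is checked, and interval optimality conditions of this type are co-NP-complete in general (Hladík 2012). The lower bounds allow every check free of charge and use problems of polynomial size.

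Illés and Nagy (2005) derived a similar test from sensitivity analysis, and Shectman and Sahinidis (1998) obtained finite termination by branching at the incumbent. Piecewise linear bounds for (GP) were used by Rosen and Pardalos (1986). The closest quantitative work known to us concerns the cluster problem (Du and Kearfott 1994; Wechsung, Schaber, and Barton 2014; Kannan and Barton 2017). It estimates the number of boxes near a minimizer and finds thresholds on the error constant of the relaxation. Those are covering estimates, whereas the lower bounds here hold for every tree and allow optimality tests at its leaves. Lower bounds for all trees are known in integer programming (Jeroslow 1974; Dey, Dubey, and Molinaro 2023). The counting of lattice cells in Section 3 and the adversary in Section 4 adapt ideas from these two lines of work.

Section 2 states the rules and gives a condition under which the test succeeds. Section 3 describes a subdivision procedure that attains the quadratic upper bounds, and Section 4 proves the matching lower bounds. Section 5 treats the simplex and general concave terms.

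## 2. Sufficient Conditions

After subtracting a constant and dividing by $\Delta$, write

$$\psi=s+\theta f(x),\qquad s=(d^ty-d^ty^*)/\Delta .$$

Here $s\ge1$ at every vertex other than $(x^*,y^*)$, and $f=\sum f_i$ varies by at most 1 on the projection $X$ of $\Omega$ onto $x$-space. The optimal value is $\psi^*$. We assume that no $x_i$ is constant on $X$. The Euclidean norm is $|\cdot|$, the unit vectors are $e_i$, and $\Omega\cap R$ is the set of feasible points with $x\in R$.

A *tree* starts from the smallest rectangle $R_0$ containing $X$. Each internal node $R=\prod[l_i,u_i]$ is split into two closed rectangles by a hyperplane $x_i=t$ with $l_i<t<u_i$.

A *$K$-piece interpolant* on $R$ is a function $L=\sum L_i$, where $L_i$ interpolates $f_i$ linearly on at most $K$ subintervals partitioning $[l_i,u_i]$. Its error $E=f-L$ is nonnegative on $R$. If $f_i''=-2$, the error of $L_i$ on a piece $[\alpha,\alpha']$ is $(x_i-\alpha)(\alpha'-x_i)$.

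For $x'\in R$, let $L_{R,x'}$ be the two-piece interpolant with breakpoints $x_i'$. It is the minimum of at most $2^n$ affine functions, all equal to $f$ at $x'$, and this formula extends it to $\mathbf R^n$. A rectangle $R$ is *closed* under the respective rules as follows.

- **$(\mathrm B_K)$** Some $K$-piece interpolant satisfies $s+\theta L\ge\psi^*-\varepsilon$ on $\Omega\cap R$. This includes the case $\Omega\cap R=\emptyset$.
- **(PR)** Either $(\mathrm B_1)$ holds, or some $(x',y')\in\Omega\cap R$ minimizes $s+\theta L_{R,x'}$ over $\Omega\cap R$.
- **(A)** Either $(\mathrm B_1)$ holds, or $(x^*,y^*)$ minimizes $s+\theta L_{\hat R,x^*}$ over $\Omega$. Here $\hat R$ is the smallest rectangle containing $R$ and $x^*$.

A tree is closed if all its leaves are.

The second alternative in (PR) says that $(x',y')$ is optimal for all the cost rows in Theorem 1 of Phillips and Rosen (1993). It is required only over $\Omega\cap R$, which strengthens our lower bounds; our upper bounds verify it over all of $\Omega$. Such a point also minimizes $\psi$ over $\Omega\cap R$.

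A half-rectangle eliminated by one of their auxiliary linear programs satisfies $(\mathrm B_1)$. An elimination is therefore a split with one closed child, and is covered by the lower bounds.

Rule (A) applies the same condition to rectangles that need not contain the candidate. If $(x^*,y^*)$ is nondegenerate, it is decided by the reduced-cost check in their Theorem 2, always at the same basis.

Interpolants only increase when clipped to a smaller rectangle. Hence $(\mathrm B_K)$ passes to subrectangles, and (A) implies $(\mathrm B_2)$. Rule (PR) also implies $(\mathrm B_2)$.

All the rules are invariant under translating and scaling the variables. In the rest of this section and in Section 3 the problem is quadratic, so we may take

$$x^*=0,\qquad f(x)=2z^tx-|x|^2,\qquad \psi^*=0 .$$

LEMMA 1. *The set $X$ lies in a ball of radius 1 with center $c$, where $|c|\le1$. On $\Omega$,*

$$|x|\le2,\qquad |x|\le 2s,\qquad |x|^2\le4s,\qquad \psi\ge(1-\theta)s .$$

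*Proof.* Let the smallest ball containing $X$ have center $c$ and radius $r$. Then $c=\sum\mu_jx^j$ is a convex combination of points of $X$ at distance $r$ from $c$. Hence $r^2=f(c)-\sum\mu_jf(x^j)\le1$. Since $0\in X$, it follows that $|c|\le1$ and $|x|\le2$.

The convex inequalities $|x|\le2s$ and $-f(x)\le s$ hold at every vertex, and so on $\Omega$. They give the remaining claims. □

THEOREM 1. *Let the problem be quadratic and $\theta$-dampened. Let $R$ contain $x^*=0$, and put $\beta_i=\max\{|l_i|,|u_i|\}$. If*

$$|\beta|\le2+\frac1{2\theta},\tag{1}$$

*then $(x^*,y^*)$ minimizes $s+\theta L_{R,0}$ over $\Omega$. In particular, the test succeeds on $R_0$ whenever $\theta\le\theta^*$.*

*Proof.* The function $s+\theta L_{R,0}$ is concave and vanishes at $(x^*,y^*)$. It therefore suffices to consider another vertex $(x,y)$. Put $r=|x|\le2$ and $B=2+1/(2\theta)\ge10$.

Each line defining $L_i$ has slope $2z_i-l_i$ or $2z_i-u_i$, so $L_{R,0}(x)\ge2z^tx-Br$. Since $x/2\in X$,

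$$1\ge f(x/2)-f(x)=\tfrac34r^2-z^tx .$$

Thus $L_{R,0}(x)\ge\frac32r^2-2-Br$. The right side decreases on $[0,2]$, so it is at least $4-2B=-1/\theta$. As $s\ge1$, the first claim follows.

For $R_0$ we have $\beta_i\le|c_i|+1$, and hence $|\beta|\le1+\sqrt n$. This implies (1) when $\theta\le\theta^*$. □

For $\theta>\theta^*$, the distance from the threshold will be measured by

$$\rho=\frac{1+1/(2\theta)}{\sqrt n}\in(0,1),\qquad h=1-\rho,\qquad \theta h=(\theta-\theta^*)\Big(1-\frac1{\sqrt n}\Big).\tag{2}$$

## 3. Algorithm

The *$t$-cells* are the interval $[-t,t]$, with index 0, and the intervals $\pm[mt,(m+1)t]$ for integers $m\ge1$, with index $\pm m$. Each $t$-cell is a union of two or three $(t/2)$-cells. The following procedure has a center $w$, an integer $k\ge1$, and a smallest scale $t_0\le1$. Cells are taken in the coordinates $x-w$.

Procedure **Refine**$(w,k,t_0)$:

1. Set $Q:=w+[-2,2]^n$, $t:=2$, and $i:=1$.
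2. If $t\le t_0$ or $\operatorname{dist}(w,Q)^2\ge kt^2$, declare $Q$ a leaf.
3. Otherwise split side $i$ of $Q$ into $(t/2)$-cells. Continue from step 2 with each part, using $(t,i+1)$ if $i<n$ and $(t/2,1)$ if $i=n$.

End **Refine.**

To subdivide a rectangle contained in the initial cube, retain only the splits that cut it. Each resulting leaf lies in a box $Q$ whose sides are $t$-cells or $(t/2)$-cells, and

$$t\le t_0\quad\text{or}\quad kt^2\le|x-w|^2\ \text{ for all }x\in Q.\tag{3}$$

The secant error on $Q$ is at most $nt^2$.

LEMMA 2. *Suppose that $k=\lceil\kappa n\rceil$, $\log(1/t_0)=O(\log n)$, and $\min\{n,1/\kappa\}\le\theta^{-O(1)}$. Then **Refine** produces at most $n^{O(1)}(1/\theta)^{O(\kappa n)}$ leaves.*

*Proof.* Fix $(t,i)$. A box that is split is determined by its index vector $m\in\mathbf Z^n$, and $(t/2)^2|m|^2<kt^2$. Hence $\|m\|_1\le|m|^2<4k$. Separating positive and negative parts shows that there are at most $\binom{2n+4k}{4k}$ such vectors. Each execution of step 3 adds at most two leaves, so the total is at most

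$$1+2n\lceil\log_2(2/t_0)\rceil\binom{2n+4k}{4k}.$$

If $k=1$, this is polynomial. Otherwise $k\le2\kappa n$ and $n/k\le\min\{n,1/\kappa\}$, and the binomial coefficient is at most $(e(1+n/(2k)))^{4k}$. □

THEOREM 2. *Every $\theta$-dampened quadratic problem has a closed tree with at most $n^{O(1)}(1/\theta)^{O(G)}$ leaves, where*

(a) *$G=\theta^2n$ for rule (A);*

(b) *$G=\theta^Kn$ for rule $(\mathrm B_K)$, with $K$ fixed;*

(c) *$G=(\theta-\theta^*)n$ for rule (PR), if $\theta>\theta^*$.*

*Except for $(\mathrm B_1)$, this holds even with $\varepsilon=0$.*

*Proof.* Only leaves that meet $X$ need attention.

(a) Use $w=0$, $k=\lceil16\theta^2n\rceil$, and $t_0=1/\sqrt n$. Since $|x|\le2$ on $X$, both alternatives in (3) give $t\sqrt n\le1/(2\theta)$. For the enlarged leaf,

$$|\beta|\le\operatorname{dist}(0,Q)+t\sqrt n\le2+1/(2\theta),$$

and Theorem 1 applies.

(b) Put $M=1/(16\theta)\ge1$, and use $w=0$ and $k=\lceil nM^{-K}\rceil$. Take $t_0=\sqrt{\varepsilon/n}$ if $K=1$, and $t_0=1/\sqrt n$ otherwise. A leaf with $t\le t_0$ is closed: for $K=1$ its secant error is at most $\varepsilon$, and for $K\ge2$ the argument of (a) applies.

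For the other leaves we use geometrically spaced breakpoints, a standard device (see Magnanti and Stratila 2012). On a side of $Q$ not containing 0, the secant error is at most $x_i^2/4$. On a side $[-t',t']$, where $t'\le t$, put $j=\lfloor(K-1)/2\rfloor$. Place breakpoints at $\pm t'M^{-1},\dots,\pm t'M^{-j}$, and also at 0 if $K$ is even.

On a piece $\pm[\alpha,M\alpha]$ the error is at most $Mx_i^2$. On the middle interval, with $\alpha=t'M^{-j}$, it is at most $\alpha^2$ for odd $K$, and at most $\alpha|x_i|\le Mx_i^2+\alpha^2/M$ for even $K$. In all cases it is at most $Mx_i^2+t^2M^{1-K}$. By (3) and Lemma 1,

$$E\le M|x|^2+nt^2M^{1-K}\le2M|x|^2\le\frac{s}{2\theta}.$$

Hence $s+\theta L\ge(1-\theta)s-s/2\ge0$.

(c) With at most $2n$ splits, cut $R_0$ down to its part with $|x_i|\le|c_i|+\rho$ for all $i$. This part satisfies (1), so the test closes it.

Each piece cut off satisfies $\sigma x_i\ge|c_i|+\rho$ for some $i$ and some sign $\sigma$. At its feasible points, Lemma 1 gives

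$$\psi\ge s/2\ge\rho/4 .$$

Subdivide the piece with $k=\lceil16h\theta n\rceil$ and $t_0=1/n$. On a leaf with $t\le t_0$, the secant error satisfies $\theta E\le\theta/n\le\rho/4$. For the other leaves there are two cases, according to which the center is chosen.

*Case (1): $\rho<1/2$.* Take $w=0$. Then $k\ge8\theta n$, so $\theta E\le4\theta ns/k\le s/2$.

*Case (2): $\rho\ge1/2$.* Take $w=c+\sigma\rho e_i$. Since $\sigma(x_i-c_i)\ge\rho$, feasible points satisfy $|x-w|^2\le|x-c|^2-\rho^2\le2h$. Thus $\theta E\le2h\theta n/k\le1/8\le\rho/4$.

In both cases $R_0\subset w+[-2,2]^n$, and every leaf satisfies $(\mathrm B_1)$.

Lemma 2 gives the counts. Its hypothesis is immediate in (a) and (b). In (c), either $\theta\ge2\theta^*$ and then $h\ge1/4$, or $\theta<2\theta^*$ and then $n<(1+1/\theta)^2$. □

## 4. Lower Bounds

A small tree must have a leaf that is still wide in most coordinates. The next lemma also locates a sparse point in that leaf.

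LEMMA 3. *Let $0<a\le b$, let $R_0\supset[-a,b]^n$, and let $1\le k\le q$ be integers. A tree with fewer than $\binom qk$ leaves has a leaf $R$, a point $x^\circ\in R$, and an index set $F$ with $|F|\ge n-q$, such that:*

(i) *$x_i^\circ=0$ and $[-a,a]\subset[l_i,u_i]$ for $i\in F$;*

(ii) *$x^\circ$ has at most $k$ entries equal to $\pm a$, possibly one entry equal to $b$ if $b>a$, and no other nonzero entries;*

(iii) *either $u_i\ge b$ for all $i\in F$, or $l_j\ge a$ for some $j$.*

*Proof.* For each $k$-element set $S\subset\{1,\dots,q\}$, walk down the tree, starting with $x^\circ=0$ and $F=\{1,\dots,n\}$. At a split $x_i=t$, apply the first of these rules that fits.

1. If $i\in F$ and $|t|<a$, call the split a *fork* and delete $i$ from $F$. Let $\sigma=1$ if $t\ge0$, and $\sigma=-1$ otherwise. If this is the $j$th fork and $j\in S$, set $x_i^\circ=\sigma a$ and enter the child $\sigma x_i\ge\sigma t$. If $j\notin S$, enter the other child.
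2. If $i\in F$, $a\le t<b$, and this rule has not yet been used, delete $i$ from $F$, set $x_i^\circ=b$, and enter the child $x_i\ge t$.
3. Enter a child containing $x^\circ$.

These rules keep $x^\circ$ in the current rectangle and preserve (i)–(iii). Stop at a leaf, or just after the $q$th fork.

If every walk makes $q$ forks, then any two walks separate at a fork. The tree then has at least $\binom qk$ leaves. So some walk reaches a leaf after at most $q-1$ forks, having deleted at most $q$ indices. □

We shall use $\binom qk\ge(q/k)^k$. Put $g=(1,\dots,1)/\sqrt n$, and let $g_W$ be $g$ with its entries outside $W$ set to zero.

The main lower bounds all use one polytope. It is a pyramid over a lifted approximation of the unit ball, an elementary version of the approximations of Ben-Tal and Nemirovski (2001). Let $\chi$ be the piecewise linear interpolant of $\xi^2$ on the grid of spacing $n^{-2}$ in $[-1,1]$, and let

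$$P=\Big\{p\in[-1,1]^n:\sum\chi(p_i)\le1\Big\}.$$

Then $P$ contains every $\pm e_i$, and

$$\{|p|^2\le1-n^{-3}\}\subset P\subset\{|p|\le1\}.$$

Take linear variables $s,r_1,\dots,r_n$, and abbreviate $\tilde p=x+(1-s)g$. Define $\Omega$ by

$$0\le s\le1,\qquad|\tilde p_i|\le s,\qquad\sum r_i\le s,\qquad r_i\ge(\alpha+\alpha')\tilde p_i-\alpha\alpha's,$$

for all $i$ and all consecutive grid points $\alpha,\alpha'$. These $O(n^3)$ inequalities describe a pyramid. Its apex has $x=-g$ and $s=0$, and its other vertices have $s=1$. A pair $(x,s)$ is feasible exactly when

$$x+g=s(p+g)\quad\text{for some }p\in P,\qquad 0\le s\le1.\tag{4}$$

In particular $X$ lies in the unit ball, $R_0=[-1,1]^n$, and $(x,1)$ is feasible for every $x\in P$. The problem

$$\operatorname*{global\,min}_\Omega\ s-\theta|x|^2\tag{PYR}$$

is $\theta$-dampened, with $\psi^*=-\theta$. A translation makes all variables nonnegative if that is desired.

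LEMMA 4. *Let $M\ge1$ and $a^2=(6M)^K/n$. For every $K$-piece interpolant of $-\xi^2$ on an interval containing $[-a,a]$, there is a point $w\in[-a,a]$ where the error exceeds $M(w^2+1/n)$.*

*Proof.* Suppose not. Clip the pieces to $[-a,a]$, which can only reduce the error, and scale by $\sqrt n$, so that $a^2=(6M)^K$. Each piece $[\alpha,\alpha']$ then satisfies $(w-\alpha)(\alpha'-w)\le M(w^2+1)$ on the piece, and trivially outside it. The discriminant gives

$$(\alpha+\alpha')^2\le4(M+1)(\alpha\alpha'+M).$$

Therefore $\alpha\alpha'+M\ge0$, and

$$(1+\alpha^2)(1+\alpha'^2)=(\alpha+\alpha')^2+(1-\alpha\alpha')^2\le(\alpha\alpha'+2M+1)^2 .$$

With $D=\operatorname{arsinh}\alpha'-\operatorname{arsinh}\alpha$, this says that $\cosh D\le2M+1$. Hence $e^D\le6M$. Multiplying over the pieces gives $4a^2<e^{2\operatorname{arsinh}a}\le(6M)^K=a^2$, a contradiction. □

THEOREM 3. *Every tree for (PYR) that is closed under $(\mathrm B_K)$ has at least $(1/\theta)^k$ leaves, where $k=\lfloor(\theta/72)^Kn/4\rfloor$. The bound with $K=2$ also holds for rule (A).*

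*Proof.* Assume $k\ge1$. Put $M=12/\theta$, $a^2=b^2=(6M)^K/n$, and $q=\lfloor n/2\rfloor$. Then $ka^2\le1/4$ and $q/k\ge1/\theta$. If the tree is smaller than claimed, take $R,x^\circ,F$ from Lemma 3.

Consider any $K$-piece interpolant on $R$. For each $i\in F$ choose $w_i$ by Lemma 4. Starting from $x^\circ$, set $x_i=w_i$ for successive $i\in F$, until $F$ is exhausted or the sum of the $w_i^2$ used exceeds $1/4$. Since $w_i^2\le1/4$, the resulting point $x\in R$ has $|x|^2\le3/4$. So $(x,1)$ is feasible.

If $F$ was exhausted, then $E(x)>M|F|/n\ge M/2$. Otherwise $E(x)>M/4$. In both cases

$$1+\theta L(x)<1-3<\psi^*-\varepsilon,$$

and $R$ is not closed. □

Rule (PR) needs a separate argument, because its test may be tried at any feasible point of the leaf. At the apex the test fails because the leaf is too wide. Elsewhere it fails because the pyramid is nearly smooth, while the interpolant has a kink.

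THEOREM 4. *Let $\theta>\theta^*$, and let $h$ be given by (2).*

(a) *Some $\theta$-dampened quadratic problem has an initial rectangle that is not closed under (PR).*

(b) *Every tree for (PYR) that is closed under (PR) has at least $(1/\theta)^k$ leaves, where $k=\lfloor h\theta n/64\rfloor$.*

*Proof.* (a) Minimize $s-\theta|x|^2$ over the pyramid with apex $(-g,0)$ and base $\operatorname{conv}\{g,\pm e_1,\dots,\pm e_n\}\times\{1\}$. The secant bound is $-\theta n<-\theta-1$. The test can succeed only at the global minimizer, which is the apex. But at $(g,1)$ the function $s+\theta L_{R_0,-g}$ equals $1-\theta-2\theta(\sqrt n-1)$, which is less than $-\theta$.

(b) Assume $k\ge1$, so that $hn\ge1024$. Put

$$a^2=\frac8{\theta n},\qquad b=1-\frac h4,\qquad q=\Big\lfloor\frac{hn}8\Big\rfloor .$$

Then $128/n\le a^2<16/\sqrt n<b^2$, $ka^2\le h/8$, and $q/k\ge4/\theta$. If the tree is smaller than claimed, take $R,x^\circ,F$ from Lemma 3. We have

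$$|F|\ge(1-h/8)n,\qquad|x^\circ|^2\le b^2+h/8\le1-h/4 .$$

Thus $(x^\circ,1)$ is feasible. The secant error there is at least $|F|a^2\ge4/\theta$, so $(\mathrm B_1)$ fails.

Suppose that a feasible point with coordinates $(x',s')$ minimizes $s+\theta L$ over $\Omega\cap R$, where $L=L_{R,x'}$.

*Case (1): $s'=0$.* Then $x'=-g\in R$, so (iii) gives $u_i\ge b$ for all $i\in F$. The point $p=-g+(2-h/2)g_F$ has $|p|^2\le1-h/4$ and hence lies in $P$. By (4), the point $x=-g+s(2-h/2)g_F$ is feasible at level $s$, and it lies in $R$ for small $s>0$.

To the right of $x_i'$, the slope of $L_i$ is $-(u_i-1/\sqrt n)$. The derivative of $s+\theta L$ along this ray is therefore at most

$$1-2\theta\sqrt n\Big(1-\frac h4\Big)\Big(1-\frac h8\Big)\Big(1-\frac h4-\frac1{\sqrt n}\Big)<1-2\theta\sqrt n\Big(1-h-\frac1{\sqrt n}\Big)=0,$$

by (2). This contradicts minimality.

*Case (2): $s'>0$.* Put $\mu=n^{-2}$. We first show that $s'\le1-\mu$.

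Let $\gamma=1-|x^\circ|\ge h/8$. The vector $(x^\circ+\gamma g/3)/(1-\gamma/3)$ has norm at most $1-\gamma/3$, so it lies in $P$. By (4), $(x^\circ,1-\gamma/3)$ is feasible. Since $(x',s')$ minimizes $\psi$ over $\Omega\cap R$,

$$s'-\theta\le1-\gamma/3-\theta(1-\gamma)^2\le1-\theta-\gamma/5 .$$

Hence $s'\le1-h/40\le1-\mu$.

Let $W=\{i\in F:|x_i'|\le a/2\}$. Since $|x'|\le1$, its complement $W^c$ has at most $n/8+4/a^2\le n/4$ elements. Write $x'+g=s'(p+g)$ with $p\in P$.

Choose at least $n/4$ disjoint pairs of indices in $W$. On each pair take a vector orthogonal to the corresponding part of $p$, all of the same length. Their sum, suitably scaled, is a vector $\omega$ supported on $W$ with

$$\omega^tp=0,\qquad|\omega|=\frac1{2n},\qquad\|\omega\|_1\ge\frac1{4\sqrt n}.$$

Define $p^\pm=(p-\mu g_{W^c})/(1+\mu)\pm\omega$. Since $|g_{W^c}|\le1/2$,

$$|p^\pm|^2\le\Big(\frac{1+\mu/2}{1+\mu}\Big)^2+\frac\mu4\le1-\frac\mu8 ,$$

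and so $p^\pm\in P$. At the level $s'(1+\mu)\le1$, equation (4) gives the two feasible points

$$x^\pm=x'+s'\mu g_W\pm s'(1+\mu)\omega .$$

Only coordinates in $W$ have moved, each by at most $2/n\le a/4$. So $x^\pm\in R$, and each moved coordinate stays at least $a/4$ from the ends of its interval. Consequently $E(x^\pm)\ge(a/4)\|x^\pm-x'\|_1$, and

$$\tfrac12\big(E(x^+)+E(x^-)\big)\ge\frac a4s'\|\omega\|_1\ge\frac{s'a}{16\sqrt n}.$$

By concavity, the average of $f(x^\pm)$ is at most $f(x')+2s'\mu$. The average of $s+\theta L$ at the two points, minus its value at $(x',s')$, is therefore at most

$$s'\Big(\frac{1+2\theta}{n^2}-\frac{\theta a}{16\sqrt n}\Big)\le s'\Big(\frac2{n^2}-\frac1{3n^{3/2}}\Big)<0 .$$

Here we used $\theta>1/(2\sqrt n)$, $a\ge11/\sqrt n$, and $n\ge1024$. This again contradicts minimality, so $R$ is not closed. □

Theorems 1–4, together with (2), prove the quadratic column of Table I. They also show that under (PR), $N(n,\theta)=1$ if and only if $\theta\le\theta^*$.

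## 5. Examples

The apex of (PYR) is degenerate. The first example shows that degeneracy is not the cause of the gap between rules (PR) and (A).

Let $\Omega=\{\lambda\in\mathbf R^{4n}:\lambda\ge0,\ \sum\lambda_j\le1\}$. Put $s=\sum\lambda_j$ and $x=\sum\lambda_jv^j$, where $v^j$ runs through the $4n$ vectors $(\pm e_i\pm g)/2$. The linear forms $x_1,\dots,x_n,s$ are independent, so they can be taken as coordinates. A pair $(x,s)$ is feasible exactly when

$$x=v+\tau g,\qquad\|v\|_1\le s/2,\qquad|\tau|\le s/2,\qquad s\le1\tag{5}$$

for some $v$ and $\tau$.

The objective $\psi=s-\theta|x|^2$ is $\theta$-dampened, with $\psi^*=0$. Every vertex is nondegenerate. Since $|x|\le s\le1$, the objective increases strictly along every ray from the origin, so the origin is the only local minimizer.

THEOREM 5. *If $32/\sqrt n\le\theta\le1/16$, every tree for this problem that is closed under (PR) has at least $2^k$ leaves, where $k=\lfloor\sqrt{\theta n}/32\rfloor$.*

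*Proof.* The assumptions give $1\le k\le\sqrt n/128$. Suppose the tree is smaller, and apply Lemma 3 with $a=1/(8k)$, $b=1/8$, and $q=2k$. Then $\|x^\circ\|_1\le1/4$, so $(x^\circ,1/2)$ is feasible. The secant error there satisfies $\theta E\ge\theta na^2/2\ge8$, so $(\mathrm B_1)$ fails.

Suppose the test succeeds at $(x',s')$, and write $L=L_{R,x'}$. Comparison with $(x^\circ,1/2)$ gives $s'\le1/2+\theta<1$. Let $\delta>0$ be small.

*Case (1): $s'=0$.* Then $x'=0\in R$, so $u_i\ge1/8$ for $i\in F$. Since $\|g_{F^c}\|_1\le1$, the point $\delta g_F=-\delta g_{F^c}+\delta g$ is feasible with $s=2\delta$. There

$$s+\theta L\le\delta\big(2-\theta|F|/(8\sqrt n)\big)<0,$$

because $|F|>n/2$. This contradicts minimality.

*Case (2): $s'>0$.* Write $x'=v+\tau g$ as in (5), and let $W=\{i\in F:|x_i'|<a\}$. If $|x_i'|\ge a$, then $|v_i|\ge a/2$, and this happens for at most $8k$ indices. Hence $|W^c|\le10k\le n/2$.

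Choose a sign $\sigma$ with $\sigma\tau\le0$. By (5), the point

$$x'+\sigma\delta g_W=(v-\sigma\delta g_{W^c})+(\tau+\sigma\delta)g$$

is feasible at level $s'+20k\delta/\sqrt n$, and it lies in $R$. In direction $\sigma$, each $L_i$ with $i\in W$ has derivative at most $-a-\sigma x_i'$. Since $|g_W^tx'|\le1$, the function $L$ decreases by at least

$$\delta\Big(\frac{|W|a}{\sqrt n}-1\Big)\ge\frac{\delta\sqrt n}{32k}.$$

As $\theta n\ge1024k^2>640k^2$, the function $s+\theta L$ decreases. This is again a contradiction. □

At $\theta=32/\sqrt n$, rule (PR) therefore needs $2^{\Omega(n^{1/4})}$ rectangles on this simplex. By Theorem 2(a), rule (A) needs only polynomially many, and each of its tests is a reduced-cost check at one fixed basis. The comparison is asymptotic; the degree of the polynomial obtained here is large.

The second example shows that the gain from either test depends on the shape of the concave term.

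THEOREM 6. *For $\theta$-dampened problems with general concave $\varphi_i$, each of the rules $(\mathrm B_1)$, (PR), (A), and $(\mathrm B_2)$ has exponent $\theta n$.*

*Proof.* It suffices to prove the upper bound for $(\mathrm B_1)$ and the lower bound for $(\mathrm B_2)$.

For the upper bound, let $c$ maximize $f$ over $X$. Choose a supergradient $\eta$ of $f$ at $c$ with $\eta^t(x-c)\le0$ on $X$. The functions

$$D_i(x_i)=f_i(c_i)+\eta_i(x_i-c_i)-f_i(x_i)$$

are convex and nonnegative, vanish at $c_i$, and satisfy $\sum D_i\le1$ on $X$. In particular $D_i\le1$ on side $i$ of $R_0$.

Put $k=\lceil\theta n/\varepsilon\rceil$. Cut side $i$ wherever $D_i$ is a positive multiple of $1/k$, obtaining at most $2k+1$ cells. Give each cell an index $m_i$, signed according to its side of $c_i$, such that the least value of $D_i$ on it is $|m_i|/k$. The secant error on a cell is at most $1/k$.

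Split the coordinates in turn. Stop early if the indices assigned so far satisfy $\sum|m_i|>k$, since the rectangle is then infeasible. On every other leaf, $\theta E\le\theta n/k\le\varepsilon$. The number of leaves is at most

$$1+2kn\binom{2n+k}{k}\le n^{O(1)}(1/\theta)^{O(\theta n)} .$$

For the lower bound, take $f(x)=-\sum\max\{|x_i|-1,0\}$, and define $\Omega$ by

$$r_i\ge0,\qquad r_i\ge|x_i|-s,\qquad\sum r_i\le s\le1 .$$

This is a pyramid with apex at the origin. The problem is $\theta$-dampened, $\psi^*=0$, and $R_0=[-2,2]^n$. The pair $(x,1)$ is feasible exactly when $f(x)\ge-1$.

Let $k=\lfloor\theta n/12\rfloor$, and assume $k\ge1$. If a tree has fewer than $(1/\theta)^k$ leaves, apply Lemma 3 with $a=b=1+1/k$ and $q=\lfloor n/2\rfloor$. Then $f(x^\circ)\ge-1$.

Consider any two-piece interpolant on $R$, and let $i\in F$. If the breakpoint $\xi$ of $L_i$ is at most 0, the error at $x_i=1$ is at least

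$$(u_i-1)\frac{1-\xi}{u_i-\xi}\ge\frac{u_i-1}{u_i}\ge\frac1{2k}.$$

A single secant is the case $\xi=l_i$. If $\xi>0$, the same bound holds at $x_i=-1$.

Replace the zero entries $x_i^\circ$, $i\in F$, by these values. This leaves $f$ unchanged, so the new point is feasible with $s=1$. There $\theta E\ge\theta n/(4k)\ge3$, and hence $s+\theta L\le-2$. The leaf is not closed. □
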